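\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sq}[1]{(#1)^{\otimes2}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Clustering in the Spectral Norm\\ with a Polylogarithmic Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees in clustering and robust learning assume that the data split into $k$ groups whose pooled covariance is small in every direction. Finding the best such split is the problem of clustering in the spectral norm, which goes back to Kumar and Kannan (2010). To our knowledge, the best approximation ratio for it has remained $O(k)$. We give a randomized polynomial-time algorithm with ratio $O(\log^2k)$. It uses no extra clusters and assumes nothing about separation, cluster sizes or dimension. The algorithm first builds too many clusters of bounded covariance, and then prunes them using a convex, label-free form of majority voting. When the data matrix has $k$ orthonormal columns, we obtain cost $O(\OPT)$, improving the $O(\sqrt{\OPT})$ bound of Sinop (2016).
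\end{abstract}

\section{Introduction}

This paper studies how to divide a point set into $k$ clusters that are narrow in all directions at once. The $k$-means objective is the trace of the within-cluster scatter matrix. For mixture models, the relevant scale is usually its largest eigenvalue. This quantity sets the separation needed to recover the components~\cite{KK10,AS12}, and related covariance bounds set the margin needed to tolerate corrupted samples~\cite{She25,AZ26}.

\begin{definition}[Clustering in the spectral norm]
The input is a matrix $X\in\R^{n\times d}$ with rows $x_1,\dots,x_n$ and an integer $2\le k\le n$. For a partition $\Gamma$ of $[n]$, let
\[
\cost(\Gamma)=\Big\|\sum_{T\in\Gamma}\sum_{u\in T}(x_u-\mu_T)(x_u-\mu_T)^\top\Big\|,
\]
where $\mu_T$ is the mean of $T$ and $\|\cdot\|$ is the spectral norm. The goal is to minimize the cost over partitions with at most $k$ parts. The minimum is denoted by $\OPT$.
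\end{definition}

Projecting onto the top $k$ singular directions and running an approximate $k$-means algorithm gives cost $O(k)\cdot\OPT$~\cite{KK10,AS12}. Sinop~\cite[Section~1.1]{Sin16} records this as the best known ratio.

That method really does lose a factor of order $k$. Take $k=3m$ and place $2m$ pairs of points far apart in $\R^{m+1}$. Let $m$ pairs have difference $\sqrt2e_0$, and let the others have differences $2e_1,\dots,2e_m$. The $k$-means optimum splits the longer pairs and has cost $m$. Splitting the shorter pairs has cost $2$. This raises the following question.
\begin{quote}
Can a polynomial-time algorithm approximate the best $k$-clustering in the spectral norm within a factor $o(k)$, on every input and without extra clusters?
\end{quote}

We show that a polylogarithmic factor is achievable. Our algorithm resembles in outline the robust multiclass learner of Adhikari and Zeng~\cite{AZ26}. That learner cuts the sample into pieces of bounded empirical covariance, possibly more than $k$ of them. It then uses majority labels to prune and merge the pieces, and controls each misplaced point through the covariance of the piece containing it. Our problem has no labels, but the unknown optimal partition is a labeling. We show that a consequence of majority voting for this hidden labeling can be written as a convex constraint, and that this constraint suffices to remove all surplus pieces.

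\subsection{Main results}

\begin{theorem}[Main theorem, general inputs]\label{thm:main}
There is a randomized polynomial-time algorithm that, for every $X$ and $k$, returns a partition $\Gamma$ with at most $k$ parts such that, with probability at least $1/2$,
\[
\cost(\Gamma)\le O(\log^2k)\cdot\OPT .
\]
\end{theorem}

The cost can be evaluated, so repetition amplifies the success probability. Let $C$ be the matrix whose rows are the assigned cluster means. In terms of $\|X-C\|$, the ratio improves from $O(\sqrt k)$ to $O(\log k)$.

\begin{remark}[Mixtures without separation]
Suppose that a sample consists of $k$ groups, each with empirical covariance at most $\sigma^2I$. Theorem~\ref{thm:main} returns at most $k$ groups with pooled covariance $O(\sigma^2\log^2k)I$. The original groups may overlap arbitrarily and have arbitrary sizes. In particular, they need not be identifiable.
\end{remark}

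\begin{theorem}[Main theorem, orthonormal inputs]\label{thm:orth}
If $X\in\R^{n\times k}$ satisfies $X^\top X=I_k$, then a partition with at most $k$ parts and cost $O(\OPT)$ can be found in polynomial time.
\end{theorem}

\begin{remark}[Rounding subspaces]
This case asks to round a $k$-dimensional subspace to the span of $k$ cluster indicators. Here $\OPT\le1$, and the previous guarantee was $O(\min\{\sqrt{\OPT},\,k\cdot\OPT\})$~\cite{Sin16,AS12}.
\end{remark}

\subsection{Overview of techniques}

{\bfseries Over-clustering.}\ We view a solution of a convex relaxation as a weighted graph on the points. From it we extract disjoint expanders with small boundary, called cores, and route the remaining points to them by a flow. This gives a fractional clustering of cost $O(\log^2k)\cdot\OPT$ with some number $N$ of pieces.

{\bfseries Majorities without labels.}\ At most one piece holds the majority of a given optimal cluster. So at least $N-k$ pieces hold no majority, and each of them can be dissolved cheaply into the others. We add a variable $z_j$ indicating that piece $j$ is of this kind. These constraints depend on the pieces, which in turn depend on the solution. Repeated Euclidean projection makes the two consistent. The small boundaries of the cores then force every $z_j$ to be small. A random sample of pieces can therefore be dissolved simultaneously with few conflicts, and no loss compounds over rounds.

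{\bfseries Relabeling with a margin.}\ For orthonormal inputs we use an idea from~\cite{Tal20,She25,AZ26}: under a margin and a covariance bound, a constant rate of wrong labels need not affect the final error. We treat the output of Sinop's algorithm as noisy labels and train a linear classifier on them.

\section{Related Work}

Kumar and Kannan~\cite{KK10} and Awasthi and Sheffet~\cite{AS12} recover a planted clustering whose centers are far apart relative to its spectral cost. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP25} obtain optimal separation for mixtures of bounded covariance. Their algorithm may return a refinement with more than $k$ parts, and it supplies the pieces in~\cite{AZ26}. These recovery guarantees need separation and do not give an $o(k)$ ratio on general inputs. We share the outline of over-clustering and then pruning with~\cite{AZ26}, but use none of its theorems.

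The closest work is~\cite{Sin16}, which treats orthonormal inputs. We use its main theorem to prove Theorem~\ref{thm:orth}. Our thresholding and assignment steps there are variants of its boosting and unraveling steps. The new point is an error bound linear in $\OPT$.

Higher-order Cheeger inequalities~\cite{LOT14}, recently sharpened by Li~\cite{Li26}, and partitions into expanders~\cite{OT14} concern conductance in a given graph. A $k$-cluster relaxation of our problem can yield a graph with $k+1$ almost disconnected parts (Remark~\ref{rem:gap}), so graph partitioning alone does not suffice here.

Several of our tools are standard. The base relaxation is of the type used for $k$-means~\cite{PW07}. Cores come from recursive sparse cuts~\cite{KVV04}, and their radius bound is in the spirit of~\cite{AALO18}. Holding a majority of an optimal cluster is the notion of capture in the local search analysis of~\cite{AGK04}. The conditional variables follow lift-and-project~\cite{LS91}, and solution-dependent constraints follow the round-or-cut method~\cite{CFLP00}. Closing centers at random under a strengthened relaxation also appears in socially fair clustering~\cite{MV21}.

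\section{Preliminaries}

Write $V=[n]$ and $y^{\otimes2}=yy^\top$. We often use $\sq{y_1+\dots+y_r}\preceq r\sum_iy_i^{\otimes2}$. For a partition $\Gamma$, let $P_\Gamma$ be the orthogonal projection that averages over each part, so that $\cost(\Gamma)=\|(I-P_\Gamma)X\|^2$. Refining a partition does not increase its cost. We fix an optimal partition $T_1,\dots,T_k$, with projection $P^*$.

Throughout, $\delta=10^{-4}$, and $O(\cdot)$ hides universal constants. As is customary, we treat eigenvector computations and bounded semidefinite programs of polynomial size as exactly solvable in polynomial time.

\textbf{Normalization.} For Theorem~\ref{thm:main} we may assume
\begin{equation}\label{eq:norm}
d\le k\qquad\text{and}\qquad \tfrac12\le\OPT\le1 .
\end{equation}
To see this, project the rows of $X$ onto the top $k$ right singular directions, obtaining $X_k$. No cost increases. Since $P^*X$ has rank at most $k$, we have $\|X-X_k\|^2\le\OPT$. Hence $\|(I-P_\Gamma)X\|\le\|(I-P_\Gamma)X_k\|+\sqrt{\OPT}$, and it suffices to solve the instance $X_k$.

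Next, let $r$ be the largest distance within an optimal cluster. If $r=0$, grouping equal points is optimal. Otherwise $r^2/2\le\OPT\le nr^2$, so one of $O(n^2\log n)$ scalings gives~\eqref{eq:norm}. We try all of them and keep the best partition with at most $k$ parts. A run is abandoned if a program is infeasible or the iteration bound of Lemma~\ref{lem:loop} is exceeded.

\textbf{The relaxation.} For a nonnegative $n\times n$ matrix $Z$, put $\En(Z)=\sum_{u,v}Z_{uv}\sq{x_u-x_v}$, summing over ordered pairs. Let $\K$ be the set of symmetric nonnegative $Z$ with row sums $1$ such that
\[
Z_{uv}\le Z_{vv},\qquad \tr Z\le k,\qquad \En(Z)\preceq2I,\qquad Z_{uv}=0\ \text{ if }\|x_u-x_v\|^2>2 .
\]
Then $P^*\in\K$, because $\En(P^*)=2X^\top(I-P^*)X$ and $r^2\le2\,\OPT$. We write $Z(A,B)=\sum_{u\in A,v\in B}Z_{uv}$ and $\cut_Z(S)=Z(S,V\setminus S)$.

\begin{remark}[The relaxation alone loses a factor $k$]\label{rem:gap}
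Place $k$ copies of each of $k+1$ orthonormal vectors. All singular values of $X$ equal $\sqrt k$, so $\OPT\ge k$. Let $P$ average over equal points and let $P_0$ average over all points. Then $(1-\frac1k)P+\frac1kP_0$ satisfies all the constraints defining $\K$.
\end{remark}

\begin{definition}[Soft clustering]
A soft clustering with $N$ pieces consists of centers $c_1,\dots,c_N\in\R^d$ and a matrix $q\in[0,1]^{n\times N}$ with row sums $1$. Put $D_u=\sum_jq_{uj}\sq{x_u-c_j}$. The clustering is \emph{$(a,b)$-bounded} if $\sum_uD_u\preceq aI$, and $\|x_u-c_j\|^2\le b$ whenever $q_{uj}>0$.
\end{definition}

\begin{definition}[Majority constraints]
Given a soft clustering $q$ with $N$ pieces, $\K(q)$ is the set of $Z\in\K$ for which there are $z\in[0,1]^N$ and symmetric nonnegative $n\times n$ matrices $Y^1,\dots,Y^N$ satisfying, for all $j$,
\begin{itemize}
\item[(M1)] $\sum_iz_i\ge N-k$;
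\item[(M2)] $Y^j\le Z$ entrywise, and every row of $Y^j$ sums to $z_j$;
\item[(M3)] $\En(Y^j)\preceq2z_jI$;
\item[(M4)] $\sum_vY^j_{uv}q_{vj}\le z_j/2$ for every $u$.
\end{itemize}
\end{definition}

For fixed $q$, these are linear and semidefinite constraints on $(Z,z,Y)$. Thus $\K(q)$ is convex and compact.

\section{Algorithm}

Algorithm~\ref{alg:main} alternates between over-clustering and projection. It then prunes once and rounds once. The over-clustering subroutine is specified in Proposition~\ref{prop:over} and constructed in Appendix~\ref{app:over}.

\begin{algorithm}[h]
\caption{Clustering in the spectral norm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $X$ and $k$ satisfying~\eqref{eq:norm}.
\STATE Choose any $Z\in\K$.
\STATE Apply Proposition~\ref{prop:over} to $Z$, obtaining a soft clustering $q$ with $N$ pieces.\label{step:over}
\STATE Find the point $Z'\in\K(q)$ nearest to $Z$ in Frobenius norm, with witnesses $z,Y$.
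\STATE If $\|Z'-Z\|_F>\delta$, set $Z\leftarrow Z'$ and return to Step~\ref{step:over}.
\STATE If $N>k$, replace $q$ by the output of Algorithm~\ref{alg:prune}.
\STATE Independently put each $u$ in cluster $j$ with probability $q_{uj}$. Return the partition.\label{step:round}
\end{algorithmic}
\end{algorithm}

For each $j$ with $z_j>0$, the matrix $H^j=Y^j/z_j$ is doubly stochastic. Let $m_j=\sum_wq_{wj}$ be the mass of piece $j$. A \emph{probe} of $j$ is a random triple $(w,v,i)\in V\times V\times[N]$, drawn with probability
\[
q_{wj}H^j_{wv}q_{vi}/m_j .
\]
It picks a point $w$ of piece $j$, moves to a point $v$, and reads off a piece $i$ containing $v$. The \emph{load} of $j$ on $v$ is $\ell_{jv}=\sum_wq_{wj}H^j_{wv}$.

\begin{algorithm}[h]
\caption{Majority-based pruning}\label{alg:prune}
\begin{algorithmic}[1]
\REQUIRE A soft clustering $q$ and witnesses $z,Y$.
\STATE Put each $j$ in $J_0$ independently with probability $20z_j$.
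\STATE Call $v$ \emph{crowded} if $\sum_{j\in J_0}\ell_{jv}>1+1/\delta$.
\STATE Call a probe $(w,v,i)$ \emph{successful} if $i\notin J_0$ and $v$ is not crowded.
\STATE Let $J$ consist of the $j\in J_0$ whose probe succeeds with probability at least $1/4$.
\STATE Delete each piece $j\in J$. Redistribute every share $q_{uj}$ according to the law of $i$ in a probe of $j$ conditioned on success.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We analyze over-clustering, the majority constraints, and pruning in turn, assuming~\eqref{eq:norm}. Orthonormal inputs come last. Proofs of the intermediate statements are in the appendices.

\subsection{Over-Clustering}

Put $\varphi=\delta/(8\log_2(4k))$. Every set of small boundary contains a core.

\begin{lemma}[Finding a core]\label{lem:core}
Let $Z\in\K$, and let $S_0\ne\emptyset$ satisfy $\cut_Z(S_0)\le\frac\delta2|S_0|$. In polynomial time one can find a nonempty $S\subseteq S_0$ such that
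\begin{itemize}
\item[(i)] $\cut_Z(S)\le\delta|S|$;
\item[(ii)] $\sum_{u\in S}\sq{x_u-\mu_S}\preceq\varphi^{-2}\sum_{u,v\in S}Z_{uv}\sq{x_u-x_v}$;
\item[(iii)] $\|x_u-\mu_S\|^2\le64/(\delta\varphi)$ for all $u\in S$.
\end{itemize}
\end{lemma}

Once no further core can be extracted, every set of remaining points has a large boundary. These points can then be routed to the cores.

\begin{proposition}[Over-clustering]\label{prop:over}
Given $Z\in\K$, one can compute in polynomial time an $(O(\log^2k),O(\log k))$-bounded soft clustering $q$ with $N$ pieces, together with disjoint nonempty cores $S_1,\dots,S_N$. For every $j$, we have $\cut_Z(S_j)\le\delta|S_j|$, and $q_{uj}=1$ for all $u\in S_j$.
\end{proposition}

\subsection{Majority Constraints}

\begin{lemma}[Validity]\label{lem:valid}
For every soft clustering $q$, we have $P^*\in\K(q)$.
\end{lemma}

Each projection therefore moves toward $P^*$, although $P^*$ is unknown.

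\begin{lemma}[Termination and small witnesses]\label{lem:loop}
Algorithm~\ref{alg:main} performs at most $2k/\delta^2+1$ projections. After the last one, $z_j\le4\delta$ for every $j$.
\end{lemma}

\subsection{Pruning and Rounding}

\begin{proposition}[Pruning]\label{prop:prune}
Let $q$ be $(a,b)$-bounded, with $N>k$ pieces of positive mass. Let $z,Y$ witness that some matrix lies in $\K(q)$, and suppose that all $z_j\le4\delta$. With probability at least $0.65$, Algorithm~\ref{alg:prune} returns an $(O(a+\log k),O(b+1))$-bounded soft clustering with at most $k$ pieces.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:over}, Lemma~\ref{lem:loop} and Proposition~\ref{prop:prune}, the algorithm runs in polynomial time. With probability at least $0.65$, it reaches Step~\ref{step:round} with an $(a,b)$-bounded soft clustering having at most $k$ pieces, where $a=O(\log^2k)$ and $b=O(\log k)$.

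Let $j(u)$ be the cluster drawn for $u$. The matrices $\sq{x_u-c_{j(u)}}$ are independent and have norm at most $b$. Their expectations sum to at most $aI$. By Lemma~\ref{lem:chernoff}, with probability at least $0.9$ their sum has norm at most
\[
2a+b\ln(10k)=O(\log^2k).
\]
Replacing each center by its cluster mean can only decrease this sum in the semidefinite order. Since $\OPT\ge1/2$ and $0.65\cdot0.9>1/2$, the theorem follows.
\end{proof}

\subsection{Orthonormal Inputs}

Now drop~\eqref{eq:norm}, assume $X^\top X=I_k$, and write $\epsilon=\OPT$. The next lemma allows a constant fraction of wrong labels in every cluster. Its conclusion depends only on $\epsilon$.

\begin{lemma}[Relabeling]\label{lem:relabel}
Suppose $\epsilon\le1/56$. Given disjoint sets $L_1,\dots,L_k$ with $|L_i\cap T_i|\ge0.9\max\{|L_i|,|T_i|\}$ for all $i$, one can find in polynomial time a partition with at most $k$ parts and cost at most $66\epsilon$.
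\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Run the algorithm of Lemma~\ref{lem:sinop}, followed by that of Lemma~\ref{lem:relabel}. If either fails, return the one-part partition. Suppose $\epsilon$ is below a sufficiently small universal constant $\epsilon_0$. Then $|L_i\cap T_i|^2\ge0.9|L_i||T_i|$. Since $|L_i\cap T_i|\le\min\{|L_i|,|T_i|\}$, the hypothesis of Lemma~\ref{lem:relabel} holds. If $\epsilon\ge\epsilon_0$, every partition has cost at most $\|X\|^2=1\le\epsilon/\epsilon_0$.
\end{proof}

\section{Conclusion and Limitations}

Clustering in the spectral norm admits an $O(\log^2k)$-approximation in general and a constant-factor approximation for orthonormal inputs. The main step is to impose a consequence of majority voting without knowing the labels.

We do not know whether a constant ratio is possible in general, and we prove no hardness result. The factor $\log^2k$ arises both in the construction of cores and in the final rounding, so both would have to improve. Our constants are large, and the algorithm solves $O(k)$ semidefinite programs for each scaling. We also require every point to be clustered, and do not treat adversarial outliers.

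\appendix

\section{Over-Clustering}\label{app:over}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $\tau(S)=\sum_{v\in S}Z_{vv}$, so that $\tau(V)\le k$. Let $\lambda_2(S)$ be the second smallest eigenvalue of the Laplacian of the graph that $Z$ induces on $S$. Start from the single part $S_0$. For as long as possible, split a part $S$ with $|S|\ge2$ by either of two rules.
\begin{itemize}
\item[(A)] If $S$ has a bipartition with $Z(A,S\setminus A)\le\delta/8$, use it.
\item[(B)] If $\tau(S)\ge1/2$ and $\lambda_2(S)<\varphi^2/2$, use the bipartition from Lemma~\ref{lem:cheeger}. It satisfies $Z(A,S\setminus A)\le\varphi\min\{|A|,|S\setminus A|\}$.
\end{itemize}

\noindent\textbf{Part 1: boundary.} There are fewer than $|S_0|$ splits, so rule (A) cuts total weight at most $\frac\delta8|S_0|$.

For a split of type (B), charge $\varphi$ to every point on the side with smaller $\tau$. This pays for the cut. A point is charged only when its part has $\tau\ge1/2$, and that value then at least halves. Hence each point is charged at most $\log_2(4k)$ times. Rule (B) therefore also cuts total weight at most $\frac\delta8|S_0|$.

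The boundaries of the final parts sum to at most $\cut_Z(S_0)+2\cdot\frac\delta4|S_0|\le\delta|S_0|$. Some final part $S$ thus satisfies (i), and we return it. If $|S|=1$, then (ii) and (iii) are trivial, so assume $|S|\ge2$.

\medskip\noindent\textbf{Part 2: covariance.} Since $Z_{uv}\le Z_{vv}$, we have $\tau(S)\ge Z(S,S)/|S|\ge1-\delta$. Rule (B) does not apply, so $\lambda_2(S)\ge\varphi^2/2$. Thus every $f:S\to\R$ with mean zero satisfies
\[
\sum_{u\in S}f_u^2\le\varphi^{-2}\sum_{u,v\in S}Z_{uv}(f_u-f_v)^2 .
\]
Taking $f_u=\langle e,x_u-\mu_S\rangle$ for each unit vector $e$ gives (ii).

\medskip\noindent\textbf{Part 3: radius.} Fix such an $f$, and suppose $\rho=\max_uf_u>0$. Since $\En(Z)\preceq2I$, Part~2 gives $\sum_uf_u^2\le2/\varphi^2$. So the set $Q=\{u\in S:f_u>\rho/2\}$ has size at most $8/(\varphi\rho)^2$.

For $t\in(\rho/2,\rho)$, the set $\{f>t\}$ is a nonempty proper subset of $S$. Rule (A) does not apply, so its cut within $S$ exceeds $\delta/8$. Integrating over $t$ and applying Cauchy--Schwarz,
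\[
\frac{\delta\rho}{16}\le\sum_{u\in Q}\sum_{v\in S}Z_{uv}|f_u-f_v|\le\sqrt{2|Q|}\le\frac4{\varphi\rho}.
\]
Hence $\rho^2\le64/(\delta\varphi)$. Since $e$ was arbitrary, (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Start with $R=V$. While some $S_0\subseteq R$ has $\cut_Z(S_0)<\frac\delta2|S_0|$, extract a core from it by Lemma~\ref{lem:core} and remove that core from $R$. Boundaries are always measured in the whole graph. The search for $S_0$ minimizes $\cut_Z(S_0)-\frac\delta2|S_0|$ over subsets of $R$, which is a minimum cut computation. At least one core is found, since $\cut_Z(V)=0$.

Let $U=V\setminus R$ be the union of the cores. Put $c_j=\mu_{S_j}$, and write $c(v)=c_j$ for $v\in S_j$. The cores are disjoint, so Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:cores}
\sum_{v\in U}\sq{x_v-c(v)}\preceq2\varphi^{-2}I,\qquad \max_{v\in U}\|x_v-c(v)\|^2=O(\log k).
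\end{equation}

\noindent\textbf{Part 1: routing.} Let $\kappa=2/\delta$ and $\theta=1-1/\kappa$. Every $A\subseteq R$ satisfies $\kappa\cut_Z(A)\ge|A|$. By max-flow min-cut, there is a flow sending one unit from each point of $R$ into $U$, with $0\le F_{wv}\le\kappa Z_{wv}$ for $w\in R$ and $v\in V$. Cancel cycles to make it acyclic. The outflow of $w\in R$ satisfies
\[
o(w):=\sum_vF_{wv}=1+\sum_{u\in R}F_{uw}\in[1,\kappa].
\]
Consider the walk $\xi_0,\xi_1,\dots$ that moves from $w\in R$ to $v$ with probability $F_{wv}/o(w)$, and stays put in $U$. It visits no point of $R$ twice, and ends at a point $\xi_\infty\in U$. A subscript $u$ on $\Pr$ or $\E$ means that $\xi_0=u$.

For $v\in R$ we claim that $\sum_{u\in R}\Pr_u(\xi_t=v)\le\theta^to(v)$. This holds for $t=0$. If it holds at time $t$, then the sum at time $t+1$ is at most
\[
\theta^t\sum_{w\in R}F_{wv}=\theta^t(o(v)-1)\le\theta^{t+1}o(v).
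\]
This proves the claim. Consequently, for $w\in R$ and $v\in V$,
\begin{equation}\label{eq:arc}
\sum_{u\in R}\Pr\nolimits_u(\xi_t=w,\ \xi_{t+1}=v)\le\kappa\theta^tZ_{wv}.
\end{equation}
The steps $s_t=x_{\xi_{t+1}}-x_{\xi_t}$ therefore satisfy
\begin{equation}\label{eq:steps}
\|s_t\|^2\le2,\qquad\sum_{u\in R}\E_u\,s_t^{\otimes2}\preceq2\kappa\theta^tI .
\end{equation}

\noindent\textbf{Part 2: covariance.} For a unit vector $e$, Minkowski's inequality and~\eqref{eq:steps} give
\[
\Big(\sum_{u\in R}\E_u\langle e,x_u-x_{\xi_\infty}\rangle^2\Big)^{1/2}\le\sum_{t\ge0}(2\kappa\theta^t)^{1/2}=O(1).
\]
Summing~\eqref{eq:arc} over $w$ and $t$ shows that $\sum_{u\in R}\Pr_u(\xi_\infty=v)\le\kappa^2$ for each $v\in U$. Together with~\eqref{eq:cores}, this yields
\begin{equation}\label{eq:total}
\sum_{u\in V}\E_u\sq{x_u-c(\xi_\infty)}\preceq O(\log^2k)\,I .
\end{equation}

\noindent\textbf{Part 3: radius.} Fix $u\in R$. Taking traces in~\eqref{eq:steps} and using $d\le k$ gives $\E_u\|s_t\|^2\le2\kappa k\theta^t$. So there is $t_0=O(\log k)$ with $\sum_{t\ge t_0}(\E_u\|s_t\|^2)^{1/2}\le1$.

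For the earlier steps, let $g_w$ be the expected step from $w$, which is zero for $w\in U$. Jensen's inequality and $o(w)\ge1$ give
\[
\sum_wg_w^{\otimes2}\preceq\kappa\,\En(Z)\preceq2\kappa I .
\]
No point of $R$ is repeated. Cauchy--Schwarz therefore gives $\|\sum_{t<t_0}g_{\xi_t}\|^2\le2\kappa t_0$ on every trajectory. The vectors $s_t-g_{\xi_t}$ are martingale differences, so $\E_u\|\sum_{t<t_0}(s_t-g_{\xi_t})\|^2\le2t_0$.

These three bounds show that $\E_u\|x_u-x_{\xi_\infty}\|^2=O(\log k)$. By~\eqref{eq:cores}, there is $b=O(\log k)$ such that $\E_u\|x_u-c(\xi_\infty)\|^2\le b/2$ for every $u\in V$.

\medskip\noindent\textbf{Combining.} Define
\[
q_{uj}=\Pr\nolimits_u\big(\xi_\infty\in S_j\ \big|\ \|x_u-c(\xi_\infty)\|^2\le b\big).
\]
By Markov's inequality, the conditioning event has probability at least $1/2$. Conditioning thus at most doubles the bound~\eqref{eq:total}. A point of a core stays in its own piece. All these probabilities can be computed by dynamic programming over the acyclic flow.
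\end{proof}

\section{Majority Constraints}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Say that piece $j$ \emph{owns} $T_i$ if $\sum_{v\in T_i}q_{vj}>|T_i|/2$. The rows of $q$ sum to $1$, so each $T_i$ has at most one owner. Hence at least $N-k$ pieces own nothing. For these pieces set $z_j=1$ and $Y^j=P^*$. For the others set $z_j=0$ and $Y^j=0$.

Conditions (M1)--(M3) hold with $Z=P^*$. If $z_j=1$ and $u\in T_i$, then
\[
\sum_vP^*_{uv}q_{vj}=\frac1{|T_i|}\sum_{v\in T_i}q_{vj}\le\frac12,
\]
which is (M4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Every $Z\in\K$ has $\|Z\|_F^2\le\sum_vZ_{vv}\sum_uZ_{uv}\le k$. All entries are nonnegative, so initially $\|Z-P^*\|_F^2\le2k$. By Lemma~\ref{lem:valid}, $Z'$ is the projection of $Z$ onto a convex set containing $P^*$. Hence
\[
\|Z'-P^*\|_F^2\le\|Z-P^*\|_F^2-\|Z'-Z\|_F^2 .
\]
So at most $2k/\delta^2$ projections move by more than $\delta$.

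After the last projection, each core satisfies
\[
\cut_{Z'}(S_j)=\cut_Z(S_j)+\mathbf 1_{S_j}^\top(Z-Z')\mathbf 1_{S_j}\le2\delta|S_j| .
\]
Since $q_{vj}=1$ on $S_j$, condition (M4) gives $\sum_{v\in S_j}Y^j_{uv}\le z_j/2$ for every $u$. By (M2), $\sum_{v\notin S_j}Z'_{uv}\ge z_j/2$. Summing over $u\in S_j$ gives $z_j\le4\delta$.
\end{proof}

\section{Pruning}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
Let $Z\in\K(q)$ be the matrix witnessed by $z,Y$. Sums involving $H^j$ range over $j$ with $z_j>0$. Each piece enters $J_0$ with probability at most $80\delta$. By (M1), $M:=\E|J_0|\ge20(N-k)\ge20$. By (M2),
\begin{equation}\label{eq:load}
\ell_{jv}\le1,\qquad\sum_jz_j\ell_{jv}\le\sum_wZ_{wv}\sum_jq_{wj}=1 .
\end{equation}

\noindent\textbf{Part 1: enough pieces are deleted.} Condition on $j\in J_0$, and fix a probe $(w,v,i)$ with $i\ne j$. The probability that $i\in J_0$ is at most $80\delta$. If $v$ is crowded, then its load from $J_0\setminus\{j\}$ exceeds $1/\delta$. By~\eqref{eq:load} and Markov's inequality, this has probability at most $20\delta$.

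Thus the total probability of failed probes with $i\ne j$ has expectation at most $100\delta$ over the choice of $J_0$. By (M4), probes with $i=j$ have total probability at most $1/2$. If $j\notin J$, then failed probes with $i\ne j$ have total probability above $1/4$. Therefore
\[
\Pr(j\notin J\mid j\in J_0)\le400\delta .
\]
Another application of Markov's inequality gives $\Pr(|J_0\setminus J|>M/4)\le1600\delta=0.16$. The scalar Chernoff bound gives $\Pr(|J_0|<M/2)\le e^{-M/8}<0.09$. Outside these two events, $|J|\ge M/4\ge N-k$. Successful probes end outside $J_0$, so the output is a soft clustering on the $N-|J|\le k$ remaining centers.

\medskip\noindent\textbf{Part 2: the moves from $w$ to $v$.} Put $\Lambda_j=\sum_{w,v}q_{wj}H^j_{wv}\sq{x_w-x_v}$. By (M3), $\Lambda_j\preceq2I$. By (M2), $\sum_j20z_j\Lambda_j\preceq20\,\En(Z)\preceq40I$. Lemma~\ref{lem:chernoff} shows that, with probability at least $0.9$,
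\[
\sum_{j\in J_0}\Lambda_j\preceq(80+2\ln(10k))\,I .
\]
The conclusions of Parts 1 and 2 hold together with probability at least $0.65$. Assume that they do.

\medskip\noindent\textbf{Part 3: covariance and radius.} Suppose that a share $q_{uj}$, with $j\in J$, is moved by a successful probe $(w,v,i)$. Its new residual is
\begin{equation}\label{eq:four}
x_u-c_i=(x_u-c_j)+(c_j-x_w)+(x_w-x_v)+(x_v-c_i).
\end{equation}
This has norm at most $3\sqrt b+\sqrt2$, which gives the radius bound.

We now sum the outer product of each term over all moved shares. The first term contributes at most $aI$. For the other terms, the weights $q_{uj}$ sum over $u$ to $m_j$, and conditioning on success multiplies probabilities by at most $4$. So a successful probe $(w,v,i)$ of $j$ carries total weight at most $4q_{wj}H^j_{wv}q_{vi}$. The remaining three contributions are therefore at most
\begin{align*}
4\sum_{j\in J}\sum_wq_{wj}\sq{c_j-x_w}&\preceq4aI,\\
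4\sum_{j\in J}\Lambda_j&\preceq O(\log k)\,I,\\
4\sum_{v\text{ not crowded}}\Big(\sum_{j\in J}\ell_{jv}\Big)D_v&\preceq4(1+1/\delta)\,aI .
\end{align*}
By~\eqref{eq:four}, the moved shares contribute at most four times the sum of these four bounds. The unmoved shares contribute at most $aI$. The total is $O(a+\log k)I$.
\end{proof}

\section{Orthonormal Inputs}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
\textbf{Part 1: a classifier with a margin.} Put $h_i=\sum_{u\in L_i}x_u$ and $A_i=\{u:\langle h_i,x_u\rangle\ge1/2\}$. The vector of scores $\langle h_i,x_u\rangle$ is $\Pi\mathbf 1_{L_i}$, where $\Pi=XX^\top$. The projections $\Pi$ and $P^*$ have equal rank, so $\|\Pi-P^*\|^2=\|(I-P^*)X\|^2=\epsilon$; see~\cite[Lemma~2.10]{Sin16}.

The vector $P^*\mathbf 1_{L_i}$ is at least $0.9$ on $T_i$. It is at most $0.1$ on every other $T_j$, because $L_i\cap T_j\subseteq T_j\setminus L_j$. It therefore differs from $\Pi\mathbf 1_{L_i}$ by at least $0.4$ on $A_i\triangle T_i$. Hence
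\[
|A_i\triangle T_i|\le\frac{\epsilon|L_i|}{0.16}\le7\epsilon|T_i| .
\]
In particular, $\frac78|T_i|\le|A_i|\le\frac98|T_i|$.

\medskip\noindent\textbf{Part 2: a partition.} Find the least $\eta$ for which some partition $B_1,\dots,B_k$ of $V$ satisfies
\[
|A_i\setminus B_i|\le\eta|A_i|\quad\text{and}\quad|B_i\setminus A_i|\le\eta|A_i|\qquad\text{for all }i .
\]
For fixed $\eta$, this is an integral flow problem with two slots for each $i$. One slot accepts points of $A_i$ and must receive at least $|A_i|-\lfloor\eta|A_i|\rfloor$ of them. The other accepts at most $\lfloor\eta|A_i|\rfloor$ points outside $A_i$. Only polynomially many values of $\eta$ need to be tried.

The partition $T_1,\dots,T_k$ is feasible for $\eta=8\epsilon$. So the partition found satisfies
\[
|B_i\triangle T_i|\le16\epsilon|A_i|+7\epsilon|T_i|\le25\epsilon|T_i| .
\]

\noindent\textbf{Part 3: cost.} Let $P$ be the projection of this partition. For $f=\sum_i\alpha_i\mathbf 1_{T_i}$, compare $f$ with $\sum_i\alpha_i\mathbf 1_{B_i}$ to obtain
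\[
\|(I-P)f\|^2\le\sum_{i\ne j}|T_i\cap B_j|(\alpha_i-\alpha_j)^2\le2\sum_i\alpha_i^2|B_i\triangle T_i|\le50\epsilon\|f\|^2 .
\]
Since $\|X\|=1$, it follows that
\[
\|(I-P)X\|\le\|(I-P^*)X\|+\|(I-P)P^*\|\le(1+\sqrt{50})\sqrt\epsilon .
\]
Squaring gives cost at most $66\epsilon$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Cheeger's inequality; see~\cite{Chu97}]\label{lem:cheeger}
Let $Z$ be symmetric nonnegative weights on a set $S$, with $|S|\ge2$ and row sums at most $1$. Let $\lambda_2$ be the second smallest eigenvalue of the quadratic form $\frac12\sum_{u,v}Z_{uv}(f_u-f_v)^2$. In polynomial time one can find $\emptyset\ne A\subsetneq S$ with
\[
Z(A,S\setminus A)\le\sqrt{2\lambda_2}\,\min\{|A|,|S\setminus A|\}.
\]
\end{lemma}
This is the usual statement after loops are added to make every degree $1$.

\begin{lemma}[Matrix Chernoff bound~\cite{Tro12}]\label{lem:chernoff}
Let $M_1,\dots,M_m$ be independent random $d\times d$ matrices with $0\preceq M_i\preceq bI$ and $\sum_i\E M_i\preceq aI$. Then
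\[
\Pr\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le d\exp\Big(\frac{(e-1)a-t}b\Big).
\]
In particular, $\|\sum_iM_i\|\le2a+b\ln(10d)$ with probability at least $0.9$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~3.2]{Sin16}}]\label{lem:sinop}
There are a universal constant $C$ and a polynomial-time algorithm with the following property. Suppose that $X^\top X=I_k$ and that the partition $T_1,\dots,T_k$ has cost at most $\epsilon$. Given $X$, the algorithm returns disjoint nonempty sets $L_1,\dots,L_k$ such that, after reordering,
\[
|L_i\cap T_i|^2\ge(1-C\sqrt\epsilon)\,|L_i||T_i|\qquad\text{for all }i .
\]
\end{lemma}

\end{document}
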